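\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage[left=31mm,right=31mm,top=33mm,bottom=20mm]{geometry}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\bibpunct{(}{)}{;}{a}{,}{,}

\DeclareMathOperator*{\E}{\mathsf{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\title{A regret analysis for UCB-N without layers or phases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
For stochastic online learning with an undirected feedback graph of independence number $\alpha$, \citet{mehta2023} bounded the pseudo-regret of UCB-N by sharpening the layer-and-phase analysis of \citet{lykouris2020}. This note gives a short, self-contained proof of that bound, consisting of the usual confidence argument, one greedy selection and one integral. The proof improves the constants and removes the $\log(\alpha)$ term from the gap-independent bound.
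\end{abstract}

\section{Introduction}

We study stochastic online learning with feedback graphs, in which pulling an arm also reveals the rewards of its neighbors. The arms $[K] = \{1, \ldots, K\}$ are the vertices of an undirected graph $G$ with independence number $\alpha$, and we write $a \sim b$ if $a$ and $b$ are adjacent or equal. Round $t = 1, \ldots, T$ goes as follows:
\begin{itemize}
\item The learner chooses an arm $a_t$.
\item A vector $X_t \in [0,1]^K$ is drawn, independently of everything so far, from a fixed unknown distribution with mean $(\mu_a)_{a \in [K]}$. Its coordinates may be dependent.
\item The learner earns $X_{t,a_t}$ and sees $X_{t,a}$ for every $a \sim a_t$.
\end{itemize}
Arm $a$ has gap $\Delta_a := \max_b \mu_b - \mu_a$. The \emph{pseudo-regret}, and the quantity by which we will bound it, are
\begin{align*}
\bar{R}_T := \E \left[ \sum_{t=1}^T \Delta_{a_t} \right]
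\qquad \text{and} \qquad
H := \max_{I} \sum_{a \in I} \frac{1}{\Delta_a} ,
\end{align*}
where $I$ ranges over the independent sets of suboptimal arms. We assume that some arm is suboptimal, since otherwise $\bar{R}_T = 0$. Logarithms are natural unless a base is shown.

For the algorithm UCB-N of \citet{caron2012}, \citet[Theorem 6]{lykouris2020} proved a bound of order $\log(KT) \log(T) H$. \citet[Theorem 1]{mehta2023} strengthened it to
\begin{align}
\bar{R}_T \leq 8 \log(2KT^2) \left( \log_2(\alpha) + 3 \right) H + 2 . \label{eqn:old}
\end{align}
The proof of \eqref{eqn:old} spans the two papers. The first sorts the rounds into layers, each an independent set, and sorts the arms into dyadic phases by their gaps, which bounds the regret by a sum over phases. The second locates the largest term of this sum and bounds two optimization problems, one for the terms on either side of it.

We will prove the slightly stronger bound
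\begin{align}
\bar{R}_T \leq \left( 2 \log(2KT^2) + 1 \right) \left( \log(\alpha) + 2 \right) H + 1 \label{eqn:new}
\end{align}
without any of these steps. The idea is to read the rounds \emph{backwards}. The last pull of an arm has already been preceded by all the observations that pay for it, so a single greedy independent set accounts for all rounds whose gap is at least $x$. Integrating over $x$ gives the regret.

The ingredients have precedents. Greedy deletion of neighborhoods is a standard tool for feedback graphs; see \citet{alon2017} and, with vertex weights, \citet{esposito2022}. The closest statement to our count \eqref{eqn:count} is a pigeonhole lemma of \citet{dann2020}, in which all vertices share one threshold on the number of observations. Bounding regret by counting the rounds above each level appears, for example, in \citet{russo2013}. Finally, the insight that only about $\log(\alpha)$ scales of gaps matter is due to \citet{mehta2023}. None of these results is assumed below: the only outside fact behind \eqref{eqn:new} is Hoeffding's inequality.

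\section{Preliminaries}

Let $N_{t,a} := |\{ s \leq t : a_s \sim a \}|$ be the number of observations of arm $a$ in the first $t$ rounds, and let $\hat{\mu}_{t,a}$ be their average. Set
\begin{align*}
\ell := \log(2KT^2) \qquad \text{and} \qquad r(n) := \sqrt{\ell / (2n)} .
\end{align*}
In round $t$, UCB-N \citep[Algorithm 2, with $\delta = 1/T$]{lykouris2020} pulls an arm maximizing the index $\hat{\mu}_{t-1,a} + r(N_{t-1,a})$. An unobserved arm has index $+\infty$, and ties are broken arbitrarily.

As in the earlier analyses, we start from the standard confidence argument \citep{auer2002}.

\begin{lemma} \label{lemma:confidence}
With probability at least $1 - 1/T$, UCB-N satisfies $N_{t,a_t} \Delta_{a_t}^2 \leq 2\ell + 1$ for all $t \leq T$.
\end{lemma}

\begin{proof}
Since $a_t$ is chosen before $X_t$ is drawn, the successive observations of an arm $a$, padded with fresh draws to length $T$, are i.i.d. By Hoeffding's inequality, the average of the first $n$ differs from $\mu_a$ by more than $r(n)$ with probability at most $2 e^{-2 n r(n)^2} = 1/(KT^2)$. So with probability at least $1 - 1/T$, this happens for no $a \in [K]$ and no $n \leq T$. In that case the index of an optimal arm is always at least $\max_b \mu_b$, while the index of $a_t$ is at most $\mu_{a_t} + 2 r(N_{t-1,a_t})$. Hence $N_{t-1,a_t} \Delta_{a_t}^2 \leq 2\ell$, which also holds if $N_{t-1,a_t} = 0$. Round $t$ adds one observation, and $\Delta_{a_t} \leq 1$.
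\end{proof}

\section{Simplified analysis}

The following deterministic lemma replaces both the layering lemma of \citet{lykouris2020} and its refinement by \citet{mehta2023}.

\begin{lemma} \label{lemma:main}
For any sequence of arms $a_1, \ldots, a_T$ and any $L > 0$, the set $S := \{ t : N_{t,a_t} \Delta_{a_t}^2 \leq L \}$ satisfies
\begin{align*}
\sum_{t \in S} \Delta_{a_t} \leq L \left( \log(\alpha) + 2 \right) H .
\end{align*}
\end{lemma}

\begin{proof}
Fix $x > 0$ and let $S_x := \{ t \in S : \Delta_{a_t} \geq x \}$. Starting from $I = \emptyset$, repeat the following until no round of $S_x$ remains: take the \emph{latest} remaining round $t$, add $a_t$ to $I$, and delete every remaining round $s$ with $a_s \sim a_t$, including $t$ itself.

The resulting set $I$ is independent. Each round deleted along with $t$ is no later than $t$ and revealed arm $a_t$, so there are at most $N_{t,a_t} \leq L / \Delta_{a_t}^2$ such rounds. Therefore
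\begin{align}
|S_x| \leq L \sum_{a \in I} \frac{1}{\Delta_a^2}
\leq L \min \left\{ H^2, \; \frac{H}{x}, \; \frac{\alpha}{x^2} \right\} , \label{eqn:count}
\end{align}
because the numbers $(1/\Delta_a)_{a \in I}$ sum to at most $H$, each is at most $1/x$, and there are at most $\alpha$ of them. Integrating over $x$,
\begin{align*}
\sum_{t \in S} \Delta_{a_t}
= \int_0^\infty |S_x| \, dx
&\leq L \left( \int_0^{1/H} H^2 \, dx + \int_{1/H}^{\alpha/H} \frac{H}{x} \, dx + \int_{\alpha/H}^\infty \frac{\alpha}{x^2} \, dx \right) \\
&= L \left( H + H \log(\alpha) + H \right) . \qedhere
\end{align*}
\end{proof}

\section{Discussion}

The regret bounds for UCB-N now follow at once.

\begin{theorem} \label{thm:main}
The pseudo-regret of UCB-N satisfies \eqref{eqn:new}, and hence also \eqref{eqn:old}.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lemma:main} with $L = 2\ell + 1$. On the event of Lemma~\ref{lemma:confidence}, $S$ contains every round. The complementary event contributes at most $T \cdot (1/T) = 1$ to $\bar{R}_T$. This proves \eqref{eqn:new}, which implies \eqref{eqn:old} because $2\ell + 1 \leq 4\ell$ and $\log(\alpha) \leq \log_2(\alpha)$.
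\end{proof}

\begin{corollary}
The pseudo-regret of UCB-N is at most $1 + 2 \sqrt{\alpha T \left( 2 \log(2KT^2) + 1 \right)}$.
\end{corollary}

\begin{proof}
Argue as above, but integrate the bound $|S_x| \leq \min\{ T, L\alpha / x^2 \}$, which gives $2 \sqrt{L \alpha T}$.
\end{proof}

Corollary 1 of \citet{mehta2023} has an additional factor $\log_2(\alpha) + 3$ under the square root. We close with two remarks, neither of which is needed for the results above.

\subsubsection*{The layered lemma and TS-N}

\citet{mehta2023} also treats the Thompson Sampling algorithm TS-N, by substituting Lemma 2 of that paper into the analysis of \citet{lykouris2020}. That lemma is phrased in terms of layers, and our integral recovers it too. Each round is assigned a layer $j \geq 1$, and the rounds of one layer pull distinct, nonadjacent arms. Redefine $S$ as the set of rounds $t$ with $\Delta_{a_t} > 0$ whose layer is at most $L / \Delta_{a_t}^2$. The lemma follows once the expected regret from $S$ is bounded by $4L (\log_2(\alpha) + 3) H + 1$.

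A round of $S$ in layer $j$ has $1/\Delta_{a_t} \geq \sqrt{j/L}$, so there are at most $\min\{ \alpha, H \sqrt{L/j} \}$ such rounds. Summing over $j \leq L/x^2$ gives $|S_x| \leq \min\{ L\alpha/x^2, 2LH/x \}$. Every positive gap is at least $1/H$, so also $|S_x| \leq |S_{1/H}| \leq 2LH^2$. Thus $|S_x|$ is at most twice the right side of \eqref{eqn:count}, and the regret from $S$ is at most $2L (\log(\alpha) + 2) H$. The same substitution therefore yields the TS-N bound. We make no change to the part of that analysis which is specific to Thompson Sampling.

\subsubsection*{The factor $\log(\alpha)$ is needed}

\citet{mehta2023} asked whether the factor $\log_2(\alpha)$ in \eqref{eqn:old} can be removed. For UCB-N with arbitrary tie-breaking, it cannot.

\begin{proposition}
For every integer $h \geq 1$, there are an instance with $\alpha = 4^h + 1$ and a fixed tie-breaking order such that UCB-N has $\bar{R}_T \geq \frac{3}{32} \ell (h+1) H$ for all sufficiently large $T$.
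\end{proposition}

\begin{proof}
Take a complete $4$-ary tree of height $h$ and join each node to all its ancestors. A node at height $j$ has constant reward $1 - 4^{-j}$, where leaves have height $0$. Add an isolated arm with constant reward $1$. Then $1/\Delta_v$ is the number of leaves in the subtree of $v$, and nonadjacent nodes have disjoint subtrees, so $H = 4^h$ and $\alpha = 4^h + 1$. Break ties in favor of leaves, so that UCB-N begins by pulling each leaf once.

Let $n_v$ be the total number of pulls in the subtree of $v$. We claim that $n_v \geq \ell / (8 \Delta_v^2)$. Suppose not, so that $r(n_v) > 2\Delta_v$. If a proper ancestor of $v$ is ever pulled, consider the first such round, and call the pulled arm $u$. Among $v$ and its three siblings, let $w$ be one whose subtree has had the fewest pulls so far, say $n$, where $1 \leq n \leq n_v$. Then $w$ has been observed exactly $n$ times, and $u$ at least $4n$ times. The index of $w$ is $1 - \Delta_v + r(n) > 1 + r(n)/2 = 1 + r(4n)$, which exceeds that of $u$, a contradiction. So no proper ancestor of $v$ is pulled, and the index of $v$ always exceeds $1 + \Delta_v \geq 1 + 1/H$. Consequently no arm is pulled once it has $\ell H^2/2$ observations, and $T \leq K (\ell H^2/2 + 1)$. This fails for large $T$, proving the claim.

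The gaps of a node $a$ and all its ancestors sum to at most $\frac{4}{3} \Delta_a$, and so
\begin{align*}
\bar{R}_T \geq \frac{3}{4} \sum_v n_v \Delta_v \geq \frac{3\ell}{32} \sum_v \frac{1}{\Delta_v} = \frac{3\ell}{32} (h+1) H . &\qedhere
\end{align*}
\end{proof}

This example does not settle the question for TS-N, or for UCB-N with other tie-breaking rules.

\end{document}
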